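# The cost of bisection in higher dimensions

Claude

*Autonomous unpublished manuscript*

How much work does it take to halve a bracket in higher dimensions? Wood's bisection method in $\mathbb R^{n+1}$ shrinks the variation of a bracket by the factor $n/(n+1)$ at each iteration. We find how far any method can improve on this, starting from one simplex and taking the worst case over all closed regions ordered by the simplicial cone. With the same number of evaluations, the factor can be improved asymptotically to $(n+1)^{-1/n}$, and no further. An assured reduction by a factor $\rho\le n/(n+1)$ costs between $m\rho^{-n}/100$ and $O(m\ln 2m)\rho^{-n}$ evaluations, where $m=(n+1)(1-\rho)$. If failure is allowed, uniform random sampling is asymptotically optimal: the least failure probability with $N$ evaluations is $(1-\rho^n)^N+o(1)$, uniformly in $\rho$, as $n$ and $N$ both tend to infinity.

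*AMS Subject Classification:* 90C26, 52C17.

*Key words:* Bisection, simplex, global optimisation, lower bound, covering, random search.

## Introduction

Wood [14] extended bisection to the problem of finding the lowest points of a set in $\mathbb R^{n+1}$ ordered by a simplicial cone. One evaluation replaces a bracketing simplex by at most $n+1$ simplexes, each at most $n/(n+1)$ times as high. Convergence is assured and linear, but each iteration may cost $n+1$ times as much as the last.

Our purpose is to find how much of this cost belongs to the problem itself. For fixed $n$, it is classical that a reduction by a small factor $\rho$ costs on the order of $\rho^{-n}$ evaluations. A bisection step lies at the other extreme, where $\rho$ is moderate and the dependence on $n$ is what matters. We give bounds which hold uniformly in both parameters. They show that blind sampling is asymptotically the best randomised method, constant included. They also show that, for a halving, insisting on certainty multiplies the cost by a factor of order between $n$ and $n\ln n$. Table 1 compares the methods.

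**Table 1.** Worst-case performance, starting from one simplex of height 1. Throughout the paper $C$ denotes an absolute constant, not always the same one.

| | Evaluations for one halving | Accuracy from $((n+1)^i-1)/n$ evaluations |
|---|---|---|
| Algorithm 3.1 of [14] | at least $(n+1)^{n\ln 2-1}$ | $(n/(n+1))^i$ |
| Every deterministic method | at least $(n+1)2^n/200$ | no better than $(n+1)^{-i/n}$ |
| Best deterministic method | at most $Cn\ln(2n)\,2^n$ | $C(n+1)^{-i/n}$ or better |
| Best randomised method, fixed failure probability $\delta$ | $(\ln(1/\delta)+o(1))2^n$ as $n\to\infty$ | |

Section 1 turns the problem into one of covering, and Section 2 states the results. The proofs occupy the next four sections: the rate in Section 3, assured convergence in Section 4, random search in Section 5, and Wood's standard domains in Section 6. Section 7 gives examples, and Section 8 relates the results to earlier work.

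## 1. The setting: Brackets and nets

Let $n\ge1$ and $d=n+1$. Let $u_1,\dots,u_d$ be unit vectors in $\mathbb R^n$ forming a regular simplex with centroid $0$. Given $M>0$, let $\nabla$ be the cone generated by the vectors $g_k=(u_k,M)$. As in [14], a non-empty, proper, closed set $\mathcal A$ is *admissible* if $\mathcal A+\nabla\subseteq\mathcal A$, and its points are then also called admissible. An *evaluation* returns the lowest point of $\mathcal A$ on a chosen vertical line. One evaluation answers any membership test, so our lower bounds apply to such tests too.

Consider a standard simplex, that is, a translated cap of $\nabla$, with apex $x$ and height $h$. Give the point $x+(h/M)\sum y_kg_k$ the coordinates $y\in\mathbb R^d$. The cone becomes $\mathbb R^d_+$ and the vertical direction becomes $\mathbf 1=(1,\dots,1)$. Height is measured by the *level* $\ell(y)=\sum y_k$. The simplex and its top become
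$$T=\{y\ge0:\ell(y)\le1\},\qquad \Delta=\{y\ge0:\ell(y)=1\}.$$
The *depth* of $y\in T$ is $1-\ell(y)$. We write $p>y$ when $p_k>y_k$ for every $k$, and $e_k$ for the $k$th unit vector. Unless otherwise stated, $0<\rho<1$.

**Definition 1.1.** Fix $a\in\Delta$.

(1) An *instance* is an admissible region which contains $a$, and whose lowest points over the projection of $\Delta$ lie in $T$. Their level is denoted by $l$.

(2) A *method* makes evaluations, adaptively and perhaps at random, and always returns an admissible point. It *achieves tolerance* $\rho$ if this point has level at most $l+\rho$. Otherwise it *fails*.

(3) $\nu(n,\rho)$ is the least number of evaluations with which a deterministic method achieves tolerance $\rho$ on every instance.

(4) $\varphi(n,\rho,N)$ is the infimum, over methods making at most $N$ evaluations, of the supremum over instances of the probability of failure.

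A system in the sense of [14] includes an admissible point. Any scheme which produces a bracketing system of variation $\rho$ therefore achieves tolerance $\rho$.

Our hard instances are the *flat region* $\mathcal F=\{\ell\ge1\}$ and the regions $\mathcal F_y=\mathcal F\cup(y+\mathbb R^d_+)$, for $y\in T$.

**Lemma 1.1.** *Run a method on $\mathcal F$, and let $P$ be the set of its evaluations which lie in $\Delta$. Suppose that $y\in T$ has depth greater than $\rho$, and that no $p\in P$ satisfies $p>y$. Then the method, making the same random choices, fails on $\mathcal F_y$.*

**Proof.** On the vertical line through a point $p$ of level 1, the evaluations of $\mathcal F$ and $\mathcal F_y$ differ only if $p>y$. So the two runs coincide. The point returned lies in $\mathcal F$, and has level at least $1>\ell(y)+\rho$. □

**Definition 1.2.** A finite set $P\subset\Delta$ is a *$\rho$-net* if each $y\in T$ of depth greater than $\rho$ satisfies $p>y$ for some $p\in P$.

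Since $P$ is finite, it is equivalent to ask that each $y\in T$ of depth exactly $\rho$ satisfy $p\ge y$ for some $p\in P$. In other words, the simplexes $p-\rho\Delta$ must cover $(1-\rho)\Delta$.

**Proposition 1.1.** *The least size of a $\rho$-net is $\nu(n,\rho)$. Moreover $\varphi(n,\rho,N)\le(1-\rho^n)^N$, a bound achieved by evaluating at $N$ independent uniform points of $\Delta$.*

**Proof.** By Lemma 1.1, a deterministic method which never fails produces a $\rho$-net on $\mathcal F$.

Conversely, let $x^*$ be a lowest point of an instance. If $l\ge1-\rho$ then $a$ achieves the tolerance. Otherwise $y=x^*+c\mathbf 1$ has depth $\rho$ for some $c>0$. If $p\in\Delta$ and $p\ge y$, then $p-c\mathbf 1\ge x^*$ is admissible and has level $l+\rho$, so evaluation at $p$ succeeds. A $\rho$-net contains such a $p$. These $p$ form the set $y+\rho\Delta$, which has uniform measure $\rho^n$ in $\Delta$. □

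We shall use the following theorem of Rogers and Zong [12]. If $K_1,K_2$ are convex bodies in $\mathbb R^n$, then $K_1$ can be covered by at most
$$\vartheta(K_2)\,\operatorname{vol}(K_1-K_2)/\operatorname{vol}(K_2)\tag{1.1}$$
translates of $K_2$. Here $\vartheta$ is the translative covering density, which is at most $Cn\ln(2n)$ by [10]. Taking $K_1=(1-\rho)\Delta$ and $K_2=-\rho\Delta$ gives
$$\nu(n,\rho)\le Cn\ln(2n)\,\rho^{-n}.\tag{1.2}$$

**Remark 1.1.** Wood's algorithm uses at most $(d^i-1)/n$ evaluations in $i$ iterations, and on $\mathcal F$ it uses all of them. Indeed, its simplexes then have the common height $(n/d)^i$ and apexes $d^{-1}\sum_{j<i}(n/d)^je_{k_j}$. These are distinct, since $n/d$ is not a root of a non-zero polynomial with coefficients $0,\pm1$. So no simplex is eliminated. A halving requires $i\ge n\ln2$, which gives the first entry of Table 1.

## 2. The cost of reduction: The results

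Our first bound is a product with one factor for each evaluation. The first factor is Wood's.

**Theorem 2.1.** *If a deterministic method achieves tolerance $\rho$ on every instance with $N$ evaluations, then*
$$\rho\ \ge\ \prod_{j=1}^N\frac{nj}{nj+1}\ \ge\ (nN+1)^{-1/n}.$$
*For $i\ge1$, the best tolerance attainable deterministically with $(d^i-1)/n$ evaluations lies between $d^{-i/n}$ and $Cd^{-i/n}$.*

One evaluation suffices when $\rho\ge n/d$. For all other tolerances we find the cost to within a logarithm.

**Theorem 2.2.** *Let $\rho\le n/d$ and $m=d(1-\rho)$. Then*
$$\tfrac1{100}\,m\rho^{-n}\ \le\ \nu(n,\rho)\ \le\ Cm\ln(2m)\,\rho^{-n}.$$
*The upper bound can be met using membership tests alone.*

For randomised methods the answer is asymptotically exact.

**Theorem 2.3.** *For all $n$, $\rho$ and $N$,*
$$1-eN\rho^n\le\varphi(n,\rho,N)\le(1-\rho^n)^N.$$
*For each $\eta>0$ there is an $n_0$ such that, whenever $n\ge n_0$ and $N\ge n_0$,*
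$$\varphi(n,\rho,N)\ge(1-\rho^n)^N-\eta\qquad\text{for every }\rho\in(0,1).$$

Finally, Wood obtains his first simplex from a *standard domain* $H=c+rU$, where $r>0$ and $U$ is the sum of the segments $[0,u_k]$. That simplex has height at most $Mnr$. Let $\nu_H(n,\rho)$ be the least number of evaluations with which a deterministic method finds, in every admissible region, an admissible point at most $\rho Mnr$ higher than the lowest one over $H$.

**Theorem 2.4.** *Let $B(\rho)=(e^{\rho-1}/\rho)^n$. Then $B(\rho)/d\le\nu_H(n,\rho)\le Cd^5B(\rho)$.*

## 3. The rate of convergence

To defeat a set of evaluations we start at the apex and raise one coordinate at a time, until no evaluation lies strictly above us in every coordinate.

**Proof of Theorem 2.1.** Let $r_N$ denote the product, with $r_0=1$. Induction gives $\sum_{i<N}1/r_i=nN/(dr_N)$, and so
$$\sum_{i=0}^{N-1}(1-r_N/r_i)=N/d.\tag{3.1}$$
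We claim that, given at most $N$ points of $\Delta$, there is a $y\in T$ of depth at least $r_N$ such that none of them satisfies $p>y$. For $N=0$ take $y=0$. Since $r_N$ is decreasing, in the inductive step we may suppose that there are exactly $N$ points.

For some $k$, their $k$th coordinates $w_0\ge\dots\ge w_{N-1}$ have sum at most $N/d$. By (3.1), $w_i\le1-r_N/r_i$ for some $i$. At most $i$ of the points satisfy $p>w_ie_k$. Map these into $\Delta$ by $p\mapsto(p-w_ie_k)/(1-w_i)$, and let $y'$ be supplied by the inductive hypothesis. Then $y=w_ie_k+(1-w_i)y'$ has depth at least $(1-w_i)r_i\ge r_N$, and no point satisfies $p>y$.

This proves the claim, and Proposition 1.1 gives $\rho\ge r_N$. By Bernoulli's inequality,
$$\Big(\frac{nj}{nj+1}\Big)^n\ge\frac{n(j-1)+1}{nj+1},$$
whence $r_N^n\ge1/(nN+1)$. For $N=(d^i-1)/n$ this reads $r_N\ge d^{-i/n}$. The upper bound follows from (1.2), since $N\ge d^{i-1}$ and $(Cdn\ln(2n))^{1/n}$ is bounded. □

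## 4. Assured convergence

The finer bounds come from averaging over all ways of raising a coordinate. We develop this tool first, and then treat the two halves of Theorem 2.2.

### 4.1. An averaging identity

For a function $F$ on $T$, and $y\in T$ of depth $t>0$, put
$$(\mathcal KF)(y)=\frac1t\sum_{k=1}^d\int_0^tF(y+we_k)\,dw.$$
Let $F_*(t)$ be the infimum of $F$ over the points of depth $t$. All our functions $F$ will be bounded, non-negative, and non-increasing in each coordinate. Then $F_*$ is non-decreasing, and
$$(\mathcal KF)(y)\ge\frac dt\int_0^tF_*.\tag{4.1}$$
For $p\in\Delta$ define the *gap* $\gamma_p(y)=\max\{0,\min_k(p_k-y_k)\}$. It is at most $1/d$, and is positive exactly when $p>y$.

**Lemma 4.1.** *Let $u\ge0$, and let $F$ be the indicator function of $\{\gamma_p>u\}$. At depth $t$ we have $\mathcal KF=(1-ud/t)F$.*

**Proof.** If $F(y)=0$, both sides vanish. Otherwise $F(y+we_k)=1$ exactly when $w<p_k-y_k-u$. These $d$ positive numbers have sum $t-ud$. □

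**Lemma 4.2.** *If $\mathcal KF\le F$ and $0<\sigma\le t\le1$, then $F_*(t)\ge d\,t^n\sigma^{-d}\int_0^\sigma F_*$.*

**Proof.** Let $G(t)=\int_0^tF_*$. By (4.1), $tF_*(t)\ge dG(t)$. Since $G$ is Lipschitz and $G'=F_*$ almost everywhere, $G(t)/t^d$ is non-decreasing. Hence $F_*(t)\ge dG(t)/t\ge d\,t^nG(\sigma)/\sigma^d$. □

**Proposition 4.1.** *Let $P$ be a random finite subset of $\Delta$ with $\mathbb E|P|\le N$, and let $F(y)=\mathbb E\,|\{p\in P:p>y\}|$. For $0<t\le1$ the infimum $F_*(t)$ is attained, and*
$$\int_0^tF_*\le Nt^d/d,\qquad F_*(t)\le N(td/n)^n\le eNt^n.$$

**Proof.** By Fatou's lemma $F$ is lower semicontinuous, so the infimum is attained. Lemma 4.1 with $u=0$ gives $\mathcal KF=F$. The first inequality is then Lemma 4.2 together with $F_*(1)\le N$.

For the second, put $\sigma=td/n$. There is nothing to prove if $\sigma\ge1$. Otherwise $(\sigma-t)F_*(t)\le\int_0^\sigma F_*\le N\sigma^d/d$, and $\sigma-t=\sigma/d$. □

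Let $t$ decrease to $\rho$. With Lemma 1.1 and Proposition 1.1 we obtain the first assertion of Theorem 2.3. We also see that a $\rho$-net of size $N$ satisfies
$$N\rho^n\ge(n/d)^n\ge1/e.\tag{4.2}$$

### 4.2. The lower bound

A net must have large total gap at every point of sufficient depth, whereas repeated averaging makes the gaps small. The conflict between these facts produces the factor $m$.

**Lemma 4.3.** *If $P$ is a $\rho$-net and $y\in T$ has depth $t$, then $\sum_{p\in P}\gamma_p(y)\ge t-\rho$.*

**Proof.** For each $p$ choose $k(p)$ minimising $p_k-y_k$, and put $y'=y+\sum_p\gamma_p(y)e_{k(p)}$. No $p\in P$ satisfies $p>y'$. If the inequality were false, $y'$ would be a point of $T$ of depth greater than $\rho$. □

**Proof of the lower bound in Theorem 2.2.** Let $P$ be a $\rho$-net of size $N$, for any $\rho\in(0,1)$, and put $\Lambda=d\ln(1/\rho)$. We first show that
$$e^2N\rho^n\ge\rho(\Lambda-2).\tag{4.3}$$
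We may assume $\Lambda\ge2$. For $j\ge0$ let
$$W_j(y)=\sum_{p\in P}\int_0^{\gamma_p(y)}(1-ud)^j\,du.$$
Depths are at most 1, so Lemma 4.1 gives $\mathcal KW_j\le W_{j+1}\le W_j$. Also $W_j(0)\le N/(d(j+1))$.

Put $\sigma=\rho e^{2/d}\le1$. By Lemmas 4.2 and 4.3, $(W_0)_*(t)\ge\kappa t^n$ for $\sigma\le t\le1$, where
$$\kappa=\frac{d(\sigma-\rho)^2}{2\sigma^d}\ge\frac{2\rho^{1-n}}{e^2d}.$$
Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean 1. Then
$$(W_j)_*(t)\ge\kappa t^n\Pr\big(\Gamma_j\le d\ln(t/\sigma)\big)\qquad(0<t\le1).$$
The case $j=0$ has just been proved. For the inductive step, (4.1) and the substitution $te^{-v/d}$ for the variable of integration give
$$(W_{j+1})_*(t)\ge\kappa t^n\int_0^\infty e^{-v}\Pr\big(\Gamma_j\le d\ln(t/\sigma)-v\big)\,dv,$$
which is the required bound.

Now take $t=1$ and $j=\lfloor\Lambda-2\rfloor$. The median of $\Gamma_j$ is at most $j$ [5], so the probability is at least $\frac12$. Thus $N/(d(j+1))\ge\kappa/2$, which proves (4.3).

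Together (4.2) and (4.3) give $\rho\Lambda\le(e^2+2e)N\rho^n$, and so
$$N\rho^n\ge\tfrac1{13}\,d\rho\ln(1/\rho).\tag{4.4}$$
If $\rho\ge1/e$, concavity gives $\rho\ln(1/\rho)\ge(1-\rho)/(e-1)$, and the result follows.

If $\rho<1/e$, Proposition 4.1 supplies a $y$ of depth $e\rho$ such that at most $eN(e\rho)^n$ points of $P$ satisfy $p>y$. Their images under $p\mapsto(p-y)/(e\rho)$ form a $(1/e)$-net. Applying (4.4) to this net gives $N\rho^n\ge d/(13e^2)\ge m/100$. □

### 4.3. The upper bound

**Proof of the upper bound in Theorem 2.2.** Note that $m\ge1$. The first two cases will show that
$$\nu(n,\rho)\le Cm\ln(2d)\,\rho^{-n}.\tag{4.5}$$
The third replaces $\ln(2d)$ by $\ln(2m)$.

*Case 1.* $\rho\le\frac34$. Here $m\ge d/4$, and (1.2) suffices.

*Case 2.* $\rho>\frac34$, so that $d\ge5$. We sample points which stay away from the boundary of $\Delta$. Put $\zeta=1/(4dm)$ and $q=1-1/(2m)$. Let $p=2\zeta\mathbf 1+qX$, with $X$ uniform on $\Delta$.

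Given $y\in T$ of depth $\rho$, put $v_k=\zeta\max\{0,\lceil y_k/\zeta\rceil-2\}$, so that $y\le2\zeta\mathbf 1+v$. If $v$ has $j$ non-zero coordinates, then $\ell(v)\le1-\rho-j\zeta$. Each $v_k/\zeta$ is an integer not exceeding $4m^2$, so at most $(4d^3)^j$ such vectors $v$ occur. Since $(1-\rho)/q\le1-\rho+1/d$,
$$\Pr(qX\ge v)=\Big(1-\frac{\ell(v)}q\Big)^n\ge\Big(\rho-\frac1d\Big)^n(1+j\zeta)^n\ge e^{-2}\rho^n\,\frac{1+j}{5m}.$$
The last step uses $(1-4/(3d))^n\ge e^{-2}$ and $n\zeta\ge1/(5m)$.

Take $\lceil5e^2m\rho^{-n}\ln(8d^3)\rceil$ independent copies of $p$. They fail to form a $\rho$-net with probability at most $\sum_{j\ge0}(4d^3)^j(8d^3)^{-1-j}<1$. This completes the proof of (4.5).

*Case 3.* Large $d$. Put $m'=m+1$ and $d'=\lceil m'(m'+1)\rceil$. If $d<md'$ then (4.5) is already the bound we want, so suppose that $d\ge md'$.

Split the coordinates into $d'$ non-empty groups, each of size at most $g=\lceil d/d'\rceil$. For $y\in T$ of depth $\rho$, let $Y_i$ be $g$ times the largest coordinate of $y$ in group $i$. Then $\ell(Y)\le gm/d\le m'/d'$.

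Take a least $(1-m'/d')$-net in $\mathbb R^{d'}$. From each of its points $p'$ form $p\in\mathbb R^d$ by setting $p_k=p'_i/g$ on group $i$, and then raising $p$ to level 1. Since $p'\ge Y$ implies $p\ge y$, we obtain a $\rho$-net. Finally,
$$(1-m'/d')^{-d'}\le e^{m+2}\le e^3\rho^{-n},$$
so (4.5) in $\mathbb R^{d'}$ bounds its size by $Cm\ln(2m)\rho^{-n}$.

It remains to replace evaluations by membership tests. Take a least $(\rho n/d)$-net. Let $b$ be the level of the best admissible point known, initially 1. At each point of the net in turn, test the point of its vertical line at level $b-\rho/d$. After a success, update $b$ and test again. After a failure, move on. Stop early if $b\le\rho$, since the tolerance is then achieved.

If the net is exhausted, the evaluations at all its points would lie above level $b-\rho/d$. The proof of Proposition 1.1 then gives $b\le l+\rho$. There are at most $m/\rho+1$ successes and $\nu(n,\rho n/d)$ failures, and the total is at most $Cm\ln(2m)\rho^{-n}$. □

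## 5. Random search

To finish Theorem 2.3 we must remove the factor $e$ from Proposition 4.1. We must also show that the regions excluded by different evaluations overlap as much as independent ones would. We do both near the apex, and then reduce the general case to this one.

We use Harris's inequality [8] in the following form. For events which are increasing functions of finitely many independent real variables, the probability of the intersection is at least the product of the probabilities.

**Proposition 5.1.** *For each $\eta>0$ there is an $L_0$ with the following property. Let $L_0\le L\le d$, and let $P$ be a random finite subset of $\Delta$ with $\mathbb E|P|\le\theta e^L$. Then some $y\in T$ with $\ell(y)<L/d$ satisfies*
$$\Pr(\text{no }p\in P\text{ has }p>y)\ge e^{-\theta}-\eta.$$

**Proof.** We may assume that $\theta\le\ln(1/\eta)$. Fix a small $\xi\in(0,\frac14]$, and put $\omega=1-e^{-\xi}$. Below, $o(1)$ refers to $L\to\infty$ with $\xi$ and $\eta$ fixed. It is uniform in $d$, $\theta$, $P$ and $p$.

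For $p\in\Delta$ and $w\ge0$, let $S_p(w)$ be the proportion of indices $k$ with $p_k>w/d$. This is a non-increasing probability density on $[0,\infty)$, bounded by 1. Call $p$ *regular* if $\int_0^\infty|S_p(w)-e^{-w}|\,dw\le\xi^3$.

There is a $\delta=\delta(\xi)>0$ such that, for irregular $p$, the distribution function of $S_p$ differs somewhere from $1-e^{-w}$ by more than $2\delta$. Indeed, if concave distribution functions converge to $1-e^{-w}$, then their densities converge pointwise on $(0,\infty)$, and hence in $L^1$ by Scheffé's lemma.

*Step 1: A random point.* A *move* is a pair $(k,w)$, with $k$ uniform on $\{1,\dots,d\}$ and the *length* $w$ an independent exponential variable of mean 1. A point $p$ *survives* the move if $p_k>w/d$. Given $w$, this has probability $S_p(w)$. We make independent moves, independently of $P$, in two blocks.

The first block has $j=\lfloor L/4\rfloor$ moves. For each of them, cut $[0,\infty)$ into cells by an independent, uniformly shifted grid of mesh $\beta=j^{-2/3}$. Let $\hat w$ be the mid-point of the cell containing $w$, and let $Z$ be the sum of these $j$ mid-points.

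The second block continues until its total length first exceeds $b=L-2\xi-Z$. Let $y$ be the coordinatewise maximum of the vectors $(w/d)e_k$ over both blocks. If $p>y$, then $p$ survives every move.

Let $E$ be the event that all of the following hold:

(i) $Z\le L/3$;

(ii) the total length of the second block is at most $b+\xi$;

(iii) the second block has at least $j$ moves, and the empirical distribution function of its first $j$ lengths is everywhere within $\delta$ of $1-e^{-w}$.

By the law of large numbers and the Glivenko–Cantelli theorem, (i) and (iii) hold with probability $1-o(1)$. Given (i), the overshoot beyond $b$ is exponential. Hence $\Pr(E)=\omega+o(1)$.

Let $\mathcal G$ record everything, including $P$, except the positions of the first-block lengths within their cells. Then $E$ is determined by $\mathcal G$. Given $\mathcal G$, the $j$ differences $w-\hat w$ are independent, bounded by $\beta$, and of non-positive mean. On $E$ we have $d\,\ell(y)\le L-\xi+\sum(w-\hat w)$. Chebyshev's inequality therefore gives
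$$\Pr(\ell(y)\ge L/d\mid E)\le j\beta^2/\xi^2=o(1).\tag{5.1}$$

*Step 2: The first block.* Fix $p$. For one move, let $f$ be the probability, given $\mathcal G$, that $p$ survives it. Then
$$\mathbb E[e^{\hat w}f]=\mathbb E\int_0^\infty S_p(w)e^{\hat w-w}\,dw\le1+2\beta^2.\tag{5.2}$$
To see this, use $e^x\le1+x+x^2$ for $|x|\le1$. The quadratic term contributes at most $\beta^2$. Since $\hat w-w$ integrates to zero over each cell, the linear term contributes at most $\beta^2$ times the total variation of $S_p$, which is at most 1.

If $p$ is regular then $S_p(\beta)\ge\int_1^2S_p\ge\frac15$. So with probability at least $\frac1{10}$, the number $p_kd$ exceeds $\beta$ and lies in the middle half of a full cell. The length $w$ falls in that cell with probability at least $\beta e^{-\hat w}$. In that event both $f$ and $1-f$ are at least $1/(4e)$. Thus $\mathbb E[e^{\hat w}f(1-f)]\ge c\beta$ for an absolute $c>0$, and
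$$\mathbb E[e^{\hat w}f^2]\le1+2\beta^2-c\beta.\tag{5.3}$$

*Step 3: The second block.* Condition on a first block satisfying (i). Restricted to the event that $p$ survives, each length has density $S_p(w)e^{-w}$. The lengths total more than $b$. Hence the probability that $E$ occurs and $p$ survives the second block is at most $e^{-b}Q_p$, where $Q_p$ is the probability of (ii) and (iii) for independent lengths of density $S_p$.

If $p$ is irregular, (iii) requires an empirical frequency to miss its mean by at least $\delta$. So $Q_p\le1/(j\delta^2)=o(1)$.

If $p$ is regular, we claim that $Q_p\le\omega+3\xi^2$. For large $L$ we have $b>1/\xi$. Consider the first partial sum $x$ exceeding $b-1/\xi$. Given the preceding sum, the density of $x$ is non-increasing on $(b-1/\xi,\infty)$. So $x\in(b,b+\xi]$ with probability at most $\xi^2$. If $x>b+\xi$, then (ii) fails.

If $x\le b$, couple the remaining lengths one by one with exponential lengths, each coupling failing with probability at most $\xi^3$. The exponential lengths pass $b$ in at most $1+1/\xi$ moves on average, and satisfy (ii) with probability $\omega$. Hence $Q_p\le\xi^2+\omega+(1+1/\xi)\xi^3$, as claimed.

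*Step 4: Correlation.* Let $V_p$ be the probability, given $\mathcal G$, that $p$ survives all moves. It is the product of the $j$ factors $f$ and the indicator of surviving the second block. Now $e^{-b}=e^{2\xi-L}e^Z$, while $j\beta^2\to0$ and $j\beta\to\infty$. So (5.2), (5.3) and Step 3 give
$$\mathbb E[V_p1_E]\le e^{2\xi-L}(\omega+3\xi^2+o(1)),\qquad\mathbb E[V_p^21_E]=o(1)\,e^{-L}.$$
For irregular $p$, the second estimate uses $V_p^2\le V_p$. Summing over $P$, we find
$$\mathbb E\Big[\sum_pV_p\Bigm|E\Big]\le\theta(1+C\xi)+o(1),\qquad\mathbb E\Big[\sum_pV_p^2\Bigm|E\Big]=o(1).$$

Given $\mathcal G$, the event that $p$ does not survive is increasing in the first-block lengths. By Harris's inequality, the conditional probability that no point survives is at least
$$\prod_p(1-V_p)\ \ge\ \exp\Big(-\sum_pV_p\Big)-\sum_pV_p^2.$$
Apply Jensen's inequality and (5.1). Given $E$, with probability at least $e^{-\theta}-C\xi-o(1)$ no point survives and $\ell(y)<L/d$. The moves are independent of $P$, so some fixed $y$ with $\ell(y)<L/d$ does as well. Choose $\xi$ small, and then $L_0$ large. □

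**Proposition 5.2.** *For each $\eta>0$ there is an $m_0$ with the following property. Let $d(1-\rho)\ge m_0$, and let $P$ be a random finite subset of $\Delta$ with $\mathbb E|P|\le N$. Then some $y\in T$ of depth greater than $\rho$ satisfies*
$$\Pr(\text{no }p\in P\text{ has }p>y)\ge\exp(-N\rho^n)-\eta.$$

**Proof.** It suffices to obtain the error $C\eta$ for $\eta<\frac12$. Take $L_0\ge1$ from Proposition 5.1, so large that $e^{-L_0}\le\eta$. If $m_0\ge3L_0$, then $\sigma=\rho e^{3L_0/d}\le1$.

Let $F$ be as in Proposition 4.1. Over the interval $[\sigma e^{-L_0/d},\sigma]$, the integral of $F_*$ is at most $N\sigma^d/d$, while that of $t^n$ is at least $(1-\eta)\sigma^d/d$. So there is a point $y^0$, of depth $t=\rho e^{\lambda/d}$ with $2L_0\le\lambda\le3L_0$, such that
$$F(y^0)\le Nt^n/(1-\eta)\le N\rho^ne^\lambda/(1-\eta).$$

Put $L=d(1-e^{-\lambda/d})$. Since $d\ge m_0$, a large $m_0$ ensures that $L\ge\lambda-\eta\ge L_0$. Apply Proposition 5.1 to the set $\{(p-y^0)/t:p\in P,\ p>y^0\}$, with $\theta=N\rho^ne^\eta/(1-\eta)$, to obtain a point $y'$. Then $y=y^0+ty'$ has depth greater than $t(1-L/d)=\rho$. Finally, $e^{-\theta}-\eta\ge\exp(-N\rho^n)-C\eta$. □

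**Proof of Theorem 2.3.** Only the second assertion remains. If $d(1-\rho)\ge m_0$, it follows from Lemma 1.1 and Proposition 5.2, since $\exp(-N\rho^n)\ge(1-\rho^n)^N$. Otherwise, for $n\ge2m_0$ we have $\rho^n\ge e^{-2m_0}$. Then $(1-\rho^n)^N\le\eta$ for all $N$ beyond a bound depending only on $\eta$, and there is nothing to prove. □

**Remark 5.1.** A *fractional cover* of a set is a measure on translates of a body which gives weight at least 1 to the translates containing each point of the set. Uniform measure on $\Delta$, scaled to mass $2^n$, gives a fractional cover of $\frac12\Delta$ by $-\frac12\Delta$. Conversely, given such a cover of mass $N$, apply Proposition 5.2 to the Poisson process with that intensity. We obtain $\exp(-N2^{-n})\le e^{-1}+o(1)$. So the least mass of a fractional cover of an $n$-simplex by its negative is $(1+o(1))2^n$. The general upper bound $\operatorname{vol}(K_1-K_2)/\operatorname{vol}(K_2)$ for such covers [1] is thus asymptotically exact here.

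## 6. The standard domain

We now give $(c,0)+r\sum x_kg_k$ the coordinates $x$. The points over $H$ form $[0,1]^d+\mathbb R\mathbf 1$, and the tolerance becomes $\varepsilon=\rho n$. Let
$$D_p(x)=\min\{\ell(p'-x):p'\in p+\mathbb R\mathbf 1,\ p'\ge x\}.$$
Then $\nu_H$ is the least size of a set $P$ such that each $x\in[0,1]^d$ has $D_p(x)\le\varepsilon$ for some $p\in P$. Evaluating on such a set succeeds, as in Proposition 1.1. Conversely, suppose that $D_p(x)>\varepsilon$ for every evaluation $p$ made on a flat region. Then a cone with apex on the vertical line through $x$, at depth slightly greater than $\varepsilon$, can be added without changing any answer.

**Proof of Theorem 2.4.** Note that $B(\rho)=\max_{s\ge0}(1+s)^ne^{-s\varepsilon}$, with the maximum at $s=1/\rho-1$.

For the lower bound use this $s$. Let the $x_k$ be independent, each with an atom of mass $1/(1+s)$ at 0 and density $s/(1+s)$ on $[0,1]$. The expectation $\mathbb E[e^{-s(b-x_k)};x_k\le b]$ vanishes for $b<0$, and equals $e^{-s(b-1)_+}/(1+s)$ for $b\ge0$. Shift $p$ vertically so that $\min_kp_k=0$. Then
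$$\frac{\mathbb E\,e^{-sD_p(x)}}{sd}=\int_{\mathbb R}\mathbb E\big[e^{-s\ell(p+\tau\mathbf 1-x)};\,x\le p+\tau\mathbf 1\big]\,d\tau\le(1+s)^{-d}\Big(1+\frac1{sd}\Big).$$
Hence $\Pr(D_p(x)\le\varepsilon)\le d\,e^{s\varepsilon}(1+s)^{-n}=d/B(\rho)$, and the lower bound follows. The upper bound has two cases.

*Case 1.* $\varepsilon<1/d$. Let $K$ be the convex hull of the $u_k$. We must cover $U$ by translates of $-\varepsilon K$. Now $K\subseteq U$. Also $\operatorname{vol}U=n!\operatorname{vol}K$, as we see by cutting $U$ and $K$ into the parallelepipeds and simplexes spanned by $n$ of the $u_k$. By (1.1) and $n!\le e\sqrt n(n/e)^n$,
$$\nu_H\le Cn\ln(2n)(1+\varepsilon)^nn!\,\varepsilon^{-n}\le Cd^2B(\rho).$$

*Case 2.* $\varepsilon\ge1/d$. Put $\varepsilon'=\varepsilon n/d$. Rounding each coordinate up to a positive multiple of $d^{-3}$ raises the level by at most $\varepsilon-\varepsilon'$. It therefore suffices to serve these $d^{3d}$ grid points with tolerance $\varepsilon'$. The point $p=\mathbf 1$ serves those with $\ell(\mathbf 1-x)\le\varepsilon'$. Fix any other grid point $x$.

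Choose $s$ uniformly in $(0,7d^2]$. Then choose the $p_k$ independently, with an atom of mass $1/(1+s)$ at 1 and density $s/(1+s)$ on $[0,1]$. Let $w_1,\dots,w_d$ be independent exponential variables of mean 1, and put $Z(s)=\sum_k\min\{w_k/s,1-x_k\}$. Comparing the laws of $p_k-x_k$ and $\min\{w_k/s,1-x_k\}$ gives
$$\Pr\big(p\ge x,\ \ell(p-x)\le\varepsilon'\big)=\frac1{7d^2}\,\mathbb E\int_0^{7d^2}(1+s)^{-d}e^{sZ(s)}1_{\{Z(s)\le\varepsilon'\}}\,ds.$$

The function $Z$ is continuous and non-increasing, and $sZ(s)$ is non-decreasing. There is an $s_0\le\sum w_k/\varepsilon'$ with $Z(s_0)=\varepsilon'$. By Markov's inequality, $s_0\le4d^2$ with probability at least $\frac12$. In that event the interval $[s_0,s_0+(1+s_0)/d]$ contributes to the integral at least
$$\frac{(1+s_0)^{-n}e^{s_0\varepsilon'}}{ed}\ge\frac1{ed\,B(\rho n/d)}\ge\frac1{e^2d\,B(\rho)}.$$
So $p$ serves $x$ with probability at least $1/(14e^2d^3B(\rho))$. By the union bound, $Cd^4\ln(d)\,B(\rho)$ independent choices serve all these grid points with positive probability. □

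## 7. Examples

**Example 1.** The first inequality of Theorem 2.1 is sharp for $N=1$, by Wood's reduction. It is also sharp for $n=1$, where equally spaced evaluations give $\rho=1/(N+1)$. In both cases the method never fails, while $(1-\rho^n)^N\ge1/e$. So neither the condition on $n$ nor that on $N$ can be dropped from Theorem 2.3.

**Example 2.** Take $n=10$ and $\rho=\frac12$. On the flat region Wood's algorithm needs 8 iterations and 21,435,888 evaluations. By (4.2) every assured method needs at least 395. Rogers's explicit bound $\vartheta\le n\ln n+n\ln\ln n+5n$ shows that 84,000 suffice. Random search with 4,716 evaluations fails on any given instance with probability below 1%.

**Example 3.** Allow $n^k$ evaluations, with $k>0$ fixed and $n\to\infty$. On the flat region Wood's algorithm completes at most $k+1$ iterations, leaving variation at least $1-(k+1)/n$. By Theorem 2.2, the best assured tolerance is $1-(k+o(1))(\ln n)/n$.

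## 8. Discussion

The reduction of adaptive methods to coverings in Section 1 is Sukharev's argument [13], and the analysis of uniform sampling goes back to Brooks [3]. Variants and accelerations of multidimensional bisection were studied in [15]. For Lipschitz functions, Bachoc, Cesari and Gerchinovitz [2] characterise the cost of certification on each instance. Their constants are exponential in the dimension, so they do not determine the cost of a single halving.

The closest earlier bounds are geometric. If $N$ translates of $-\Delta$ cover $\Delta$, then $N$ translates of $-2\Delta$ cover $\Delta-\Delta$. The volume of the difference body of a simplex [11] then gives $\nu(n,\frac12)\ge\binom{2n}n2^{-n}\sim2^n/\sqrt{\pi n}$. This standard argument already yields the exponential rate. Theorem 2.2 improves it by a factor of order $n^{3/2}$, to within a logarithm of (1.2), and Remark 5.1 gives the exact asymptotics of the fractional problem.

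It was recently shown in [16] that a covering of all of $\mathbb R^n$ by translates of a simplex has density at least $(n+1)(n/(n+1))^n$. This corresponds to the limit $\rho\to0$, where it gives a better constant than Theorem 2.2. That bound also follows on averaging the deletion inequality of Lemma 4.3 over space, and we claim no novelty for that lemma. At fixed $\rho$ uniform averaging loses an exponential factor, and the operator $\mathcal K$ is what recovers it. We have not closed the logarithmic gap in Theorem 2.2. By (1.1), showing that the logarithm is needed at any fixed $\rho$ would also close the gap left in [16].

Whether random partial coverings are optimal in high dimension is a question going back to Erdős, Few and Rogers [6]. Hoehner and Kur [9] proved that they are for antipodal families of equal spherical caps of total measure one, when the number of caps tends to infinity and is $\exp(o(\sqrt n))$. They too use a correlation inequality, in their case Šidák's. Theorem 2.3 is a result of this kind for simplexes, with no symmetry assumption and no upper limit on $N$. The product measures of Section 6 are those suggested by rate–distortion theory [7].

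Two restrictions should be kept in view. First, we count evaluations and not the simplexes stored in a bracket. For the latter, the relevant result is that of Chen, He and Wu [4], who cover a simplex by $2^n$ positive homothets of ratio $\frac12+o(1)$. Second, our worst case ranges over all admissible regions, and for $n\ge2$ this class is wider than the epigraphs of $M$-Lipschitz functions. The deterministic lower bounds nevertheless apply, already on a constant function, to any method whose guarantee rests only on the ordering by $\nabla$.

Finally, the sampling bound of Proposition 1.1 holds, with the same proof, for the cap of a cone over any convex body. If the body is symmetric about the vertical axis, one evaluation at the centre of the top even halves the variation with certainty. Theorem 2.3 therefore shows that the simplicial cone, which makes the brackets so easy to describe, is asymptotically as hard for randomised search as any cone can be.

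## References

[1] S. Artstein-Avidan and B.A. Slomka, "On weighted covering numbers and the Levi–Hadwiger conjecture," *Israel Journal of Mathematics* 209 (2015) 125–155.

[2] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *Advances in Neural Information Processing Systems* 34 (2021).

[3] S.H. Brooks, "A discussion of random methods for seeking maxima," *Operations Research* 6 (1958) 244–251.

[4] F. Chen, C. He and S. Wu, "Dimension-free estimates for covering functionals of simplices and $\ell_p$ balls," arXiv:2606.01082 (2026).

[5] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statistics and Probability Letters* 4 (1986) 281–283.

[6] P. Erdős, L. Few and C.A. Rogers, "The amount of overlapping in partial coverings of space by equal spheres," *Mathematika* 11 (1964) 171–184.

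[7] R.G. Gallager, *Information Theory and Reliable Communication* (Wiley, New York, 1968).

[8] T.E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society* 56 (1960) 13–20.

[9] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607 (version of 2026).

[10] C.A. Rogers, "A note on coverings," *Mathematika* 4 (1957) 1–6.

[11] C.A. Rogers and G.C. Shephard, "The difference body of a convex body," *Archiv der Mathematik* 8 (1957) 220–233.

[12] C.A. Rogers and C. Zong, "Covering convex bodies by translates of convex bodies," *Mathematika* 44 (1997) 215–218.

[13] A.G. Sukharev, "Optimal strategies of the search for an extremum," *USSR Computational Mathematics and Mathematical Physics* 11 (1971) 119–137.

[14] G.R. Wood, "The bisection method in higher dimensions," *Mathematical Programming* 55 (1992) 319–337.

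[15] Zhang Baoping, G.R. Wood and W.P. Baritompa, "Multidimensional bisection: the performance and the context," *Journal of Global Optimization* 3 (1993) 337–358.

[16] "Lower bound for the translative covering density of a simplex," arXiv:2612.33109 (2026).
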